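# The Price of Post-Hoc Threshold Selection Under Dependence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective predictor is usually given its threshold after the calibration curve has been inspected, so its risk certificate must hold at all thresholds at once. A recent band achieves this when losses are conditionally independent. We allow arbitrary dependence inside blocks of at most $m$ items. The blocks may differ in size and distribution, and may be interleaved in the score order. One finite-sample formula then certifies either the realized item-level risk or the population risk. Its leading term is $\sqrt{2g}$ cluster-robust standard errors, where to first order $g\le\ln(1+A)+\ln\ln(k/m)+\ln(1/\delta)$. Here $k$ counts accepted items and $A$ is an observable ratio of worst-case to actual variance. A non-asymptotic lower bound shows that all three terms are needed, each with coefficient one. On explicit families of distributions, no valid band beats ours by more than a constant number of standard errors at most checkpoints. The proof replaces the sorted martingale by a comparison with coin tossing.

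## 1 INTRODUCTION

An operator who lets a model abstain needs to know the error rate on the items it answers. Because the cutoff is read off the calibration data, a bound for one fixed cutoff does not suffice. Anonymous (2027), henceforth *the source*, gives a band for every prefix of the score order, of width $O(\sqrt{\ln\ln k/k})$. Its argument is that conditionally independent losses, once sorted and centered, sum to a martingale.

Calibration items often share a document, a user or a retrieval call. Sorting scatters such items along the curve and destroys the martingale. In the source's own experiment with correlated items, its band fails up to 52% of the time. Its remedy ranks whole blocks and certifies their unweighted average, which is not the risk of an item-level threshold. Its Remark 3 leaves item weighting open even for whole blocks.

**What we do.** We certify item-level thresholds under arbitrary dependence within blocks. The key fact is that a centered process of bounded variation is the conditional expectation of a process with a single fair jump. Applied to every block, this yields a maximal inequality without any filtration on the data.

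**What we found.** The width can follow the variance actually observed, which may be $m$ times smaller than the worst case. Dependence still has a price, because it can let the analyst take about $A$ independent looks each time coverage doubles. This adds $\ln A$ to the iterated logarithm.

**Contributions.**

1. A variance-adaptive band under interleaved block dependence (Theorem 1). It covers the realized risk, and it covers the population risk with no coverage floor of order $n^{-1/2}$ (Corollary 2).
2. A matching finite-sample lower bound against all bands (Theorem 2). Its independent case is a minimax answer to the source's request for a non-asymptotic lower bound.
3. A companion band for dependence that cannot be named (Theorem 3). For independent losses it is strictly below the source's band at every prefix of every sample.

## 2 SETUP

The data are finitely many independent blocks, not necessarily identically distributed. Block $c$ is a random list of at most $m$ items, each with a real score and a loss in $[0,1]$. Its internal law is arbitrary. There are at most $n$ items in total, and $m,n$ are known constants.

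Let $K_c(t)$ count the items of block $c$ with score at least $t$, and let $S_c(t)$ be their total loss. Suppressing $t$, put

$$k=\sum_cK_c,\qquad S=\sum_cS_c,\qquad \kappa=\mathbb Ek,\qquad \rho=\mathbb ES,$$

$$R=\frac\rho\kappa,\qquad \widehat R=\frac Sk,\qquad \widehat V=\sum_c(S_c-\widehat RK_c)^2 .$$

We consider only thresholds with $k,\kappa>0$. The ratio $\sqrt{\widehat V}/k$ is the usual cluster-robust standard error (Liang & Zeger, 1986). Cauchy–Schwarz within each block gives

$$\widehat V\le mk\widehat R(1-\widehat R)\le\min\{mS,\ mk/4\}.\tag{1}$$

**Definition 1 (Uniform validity).** A band $U$, which may use all the data and independent randomness, is *$\delta$-uniformly valid* if $\Pr[R(t)\le U(t)\text{ for all }t]\ge1-\delta$.

**The realized risk.** Suppose the blocks are independent given the covariates. Condition on the covariates and tie-breakers, list the losses $\ell_1,\ell_2,\dots$ by decreasing score, and replace each score by minus its rank. Thresholds become prefixes, and $R$ becomes

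$$\bar R_k=\frac1k\sum_{i\le k}\eta_i,\qquad\eta_i=\mathbb E[\ell_i\mid\text{covariates, tie-breakers}].$$

This is the target of the source's Theorem 1. For $m=1$, that theorem proves the validity of

$$U^0_k=\min_{j\ge0}\frac{\widehat R_k+\ln(1/\delta_j)/(\lambda_jk)}{1-a(\lambda_j)},\tag{2}$$

where $\delta_j=6\delta/(\pi^2(j+1)^2)$, $\lambda_j=\min\{1,\sqrt{2^{1-j}\ln(1/\delta_j)}\}$ and $a(\lambda)=\lambda/(2-2\lambda/3)$.

## 3 UNIFORM BANDS AND THE PRICE OF DEPENDENCE

### 3.1 The band

At each threshold define

$$A=\frac{mS}{\widehat V+m^2},\qquad J=\ln\Big(e+\min\Big\{\frac km,\frac n{S+m}\Big\}\Big),$$

$$L=13+\ln\frac{(1+A)J}{\delta},\qquad g=L+4\ln L .$$

**Theorem 1 (Item-level band under block dependence).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all thresholds,*

$$R\ \le\ U:=\widehat R+\frac{\sqrt{2\widehat Vg}+10mg}{k}.\tag{3}$$

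*Proof idea.* A violation forces $\prod_c(1+\lambda(RK_c-S_c))$ to be large for a suitable $\lambda$. This product need not be a martingale in the threshold. It is, however, dominated by the conditional expectation of a coin-tossing martingale, so its expected maximum over a doubling of coverage is $O(1+\lambda^2m\rho)$. At the relevant $\lambda$ this is $O(g(1+A))$. Summing over doublings contributes $J$. See Appendices A.1 and A.2. □

**Corollary 1 (Width).** *With $L_0=\ln(eJ/\delta)$ and an absolute constant $C$, every sample satisfies*

$$U-\widehat R\le C\Big(\sqrt{m\widehat RL_0/k}+mL_0/k\Big).$$

*If $m,\delta$ are fixed, $k\to\infty$ and $\widehat V/k$ stays bounded away from zero, then*

$$U-\widehat R\le(1+o(1))\sqrt{2\widehat V\ln\ln k}\,/\,k.$$

*Proof.* For the first claim use $g\le2L$, $\widehat V\ln(1+A)\le\widehat VA\le mS$ and $m\ln(1+A)\le m\sqrt A\le\sqrt{mS}$. In the second, $A$ is bounded and $J\le\ln(e+k)$. □

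For $m=1$ and binary losses, $\widehat V=k\widehat R(1-\widehat R)$. The band therefore reaches the constant in the source's lower bound, whereas (2) lacks the factor $1-\widehat R$. For large blocks with $\widehat V\asymp k\gg m^2g$ and fixed $\delta$, the width is $O(\sqrt{(\ln m+\ln\ln k)/k})$. A worst-case variance bound would instead multiply the independent width by $\sqrt m$.

### 3.2 Necessity of each term

The next result concerns the excess of a band over the true risk. It therefore also applies to bands that are not centered at $\widehat R$.

**Theorem 2 (Finite-sample optimality).** *Let $\delta\le1/10$, let $T$ be a positive integer with $\Lambda:=\ln(T/\delta)\ge13$, and put $N_0=\lceil4\Lambda^2\rceil$. Consider either*

- *(a) independent items: $m=1$ and $n=N_0+N_0^2+\dots+N_0^T$; or*
- *(b) blocks: $m$ even, $T=HM$ for positive integers $H,M$, and $n=mHN_0(2^M-1)$.*

*There are a fixed ranking and block partition, a family of laws for binary losses, and checkpoints $k_1<\dots<k_T$ with the following properties. Write $\sigma_i$ for the largest standard deviation, over the family, of the total loss in the first $k_i$ items.*

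*(i) For every band $U'$ that is $\delta$-uniformly valid throughout the family, there is a member under which, with probability at least $1/2$,*

$$U'_{k_i}-\bar R_{k_i}\ge\big(\sqrt{2\Lambda}-5\big)\,\sigma_i/k_i\quad\text{for at least half of the indices }i.$$

*(ii) Under every member and for each $i$, with probability at least $0.97$, the band (3) satisfies*

$$U_{k_i}-\bar R_{k_i}\le\big(\sqrt{2\Lambda}+C\big)\,\sigma_i/k_i,$$

*where $C$ is an absolute constant.*

*Proof idea.* We embed $T$ independent testing problems in one curve. In (b), the second half of each block cancels the first, so the accumulated noise returns to zero $H$ times per doubling. A valid band must control the familywise error over all $T$ problems. See Appendix A.3. □

In (a), $\ln T\sim\ln\ln n$ for fixed $\delta$. In (b), $\Lambda=\ln H+\ln M+\ln(1/\delta)$. There $M$ counts doublings of coverage, and after the first $H$ checkpoints $mk_i/\sigma_i^2$ lies between $8H$ and $32H$. So $H$ plays the role of $A$. Taking $H=m$ gives data whose variance at the checkpoints is of order $k$, as for independent items, and for which the additional $\ln m$ is unavoidable.

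### 3.3 From ranks to thresholds

Applying Theorem 1 without conditioning gives a certificate for fresh data.

**Corollary 2 (Population band).** *For i.i.d. blocks, (3) is $\delta$-uniformly valid for $\mathbb ES_1(t)/\mathbb EK_1(t)$, the long-run loss per answered item. For i.i.d. items this target is $\mathbb E[\ell\mid s(X)\ge t]$.*

The source's population band needs binary losses and independent items. Its width is at least of order $\sqrt n/k$, so certifying level $\alpha$ takes $k\gtrsim\sqrt n/\alpha$ even when no errors are seen. With no errors, (3) needs $k\ge10mg/\alpha$, and $g$ has an upper bound free of $n$. At the other end, when $S$ is a constant fraction of $n$, the factor $J$ is bounded. For fixed $m,\delta$ the width is then $O(n^{-1/2})$, with no iterated logarithm.

### 3.4 Robustness to unnamed dependence

Theorem 1 needs block labels. Suppose instead that, given the covariates, the items can be split into $\chi$ classes with mutually independent losses inside each class. Only $\chi$ must be known. Unlabeled independent blocks of size at most $m$ allow $\chi=m$.

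Put $\beta_j=1-e^{-\lambda_j}$, $c_1=1$, and $c_\chi=e$ for $\chi>1$. Define

$$E_k(r)=\sum_{j\ge0}\delta_j\prod_{i\le k}\Big(\frac{1-\beta_j\ell_i}{1-\beta_jr}\Big)^{1/\chi},\qquad U^\chi_k=\sup\{r\in[0,1]:E_k(r)<c_\chi\}.$$

**Theorem 3 (Band without block labels).** *The band $U^\chi$ is $\delta$-uniformly valid for $\bar R_k$. For every sample and every $k$,*

$$U_k^\chi<\min_{j\ge0}\frac{\widehat R_k+\chi\ln(c_\chi/\delta_j)/(\lambda_jk)}{1-a(\lambda_j)}.$$

*In particular $U^1_k<U^0_k$.*

*Proof idea.* Apply Ville's inequality within each class, then average the logarithms of the running maxima. See Appendix A.4. □

## 4 RELATED WORK

Howard et al. (2021) give variance-adaptive confidence sequences for running conditional means, and boundaries with the sharp iterated-logarithm constant. Chugg & Ramdas (2025) give a recent closed form. The sharp constant for the realized risk of independent items is therefore not new. Those results need a martingale along the index, which interleaved blocks do not supply. Our products are the betting statistics of Waudby-Smith & Ramdas (2024). Our union over scales is standard peeling, as used for ratio-type empirical processes by Giné & Koltchinskii (2006).

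For population risk, Nguyen et al. (2024) bound numerator and denominator separately. Their finite-sample bound ignores the variance, and their bootstrap is asymptotic. Clerico et al. (2025) adapt to the variance for i.i.d. monotone processes, but the residual $RK_c-S_c$ is not monotone. Yu & Liu (2026) treat the ratio directly, for i.i.d. items and a finite grid.

Under dependence, Noonan (2026) gives a worst-case finite-sample guarantee for a single cutoff calibrated on clusters. Hultberg et al. (2026) allow arbitrary serial dependence. Their target conditions on the past, and their rate on i.i.d. data is $\sqrt{\ln n/n}$. Time-uniform lower bounds for a constant parameter appear in Balsubramani (2014) and Duchi & Haque (2024). We know of no earlier result that identifies the term $\ln A$ or attains it with a finite-sample band.

The random choice of one increment in Lemma 1 is in the spirit of Maurey's empirical method (Pisier, 1981), and that lemma ends with Doob's $L\log L$ argument. Theorem 3 assembles known tools: splitting into independent classes (Janson, 2004), mixture martingales, and the factor $e$ for geometric averaging (Vovk & Wang, 2020).

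## 5 DISCUSSION

Post-hoc certification does not need the sorted losses to form a martingale. Independence between blocks and bounded variation within them are enough. Measured in cluster-robust standard errors, the price is set by the number of doublings, the number of looks per doubling, and the confidence level.

**Limitations.** The lower-order constants in (3) are large: at $\delta=0.05$, $g$ exceeds 27. For the realized risk of a few thousand independent items, Theorem 3 is the band to use, and (3) will typically be wider than (2). Theorem 2 is a worst-case statement at error rates near one half. It does not exclude avoiding $\ln A$ for particular forms of dependence. Nothing here protects against shift after calibration, and we report no experiments.

## A PROOFS

We use Hoeffding's inequality and Doob's maximal inequality. The latter says that a nonnegative martingale $M_0,\dots,M_N$ with maximum $M^*$ satisfies $y\Pr[M^*\ge y]\le\mathbb E[M_N;M^*\ge y]$. When $M_0=1$ it gives Ville's inequality, $\Pr[M^*\ge y]\le1/y$.

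### A.1 A maximal inequality without a filtration

For a finite sequence $f(1),f(2),\dots$ write $\|f\|=\sum_j|f(j)-f(j-1)|$, with $f(0)=0$.

**Lemma 1 (One fair jump).** *Let $G_c$ be finitely many independent random sequences of a common finite length. Suppose $\mathbb EG_c(j)=0$ for all $j$, and $\|G_c\|\le b$ for a constant $b\in(0,1]$. Then*

$$\mathbb E\max_j\prod_c(1+G_c(j))\le1.6+1.1\,b\sum_c\mathbb E\|G_c\|.$$

*Proof.* Given $G=(G_c)$, draw pairs $(\tau_c,\epsilon_c)$ independently with

$$\Pr[\tau_c=j,\ \epsilon_c=\pm1\mid G]=(G_c(j)-G_c(j-1))^\pm/b.$$

With the remaining probability take $\tau_c=\infty$ and a fair sign. Then $\mathbb E[b\epsilon_c\mathbf 1\{\tau_c\le j\}\mid G]=G_c(j)$. By conditional independence,

$$\prod_c(1+G_c(j))=\mathbb E\Big[\prod_c(1+b\epsilon_c\mathbf 1\{\tau_c\le j\})\Bigm|G\Big].\tag{4}$$

Unconditionally, the pairs are independent across $c$. Each increment of $G_c$ has mean zero, so its positive and negative parts have equal means. Hence the $\epsilon_c$ are i.i.d. fair signs, independent of $\tau=(\tau_c)$.

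Condition on $\tau$, and order the $N$ indices with finite $\tau_c$ by that value, breaking ties by index. The successive products of the factors $1+b\epsilon_c$ form a nonnegative martingale $M_0=1,\dots,M_N$. Every product inside the expectation in (4) is one of its values. The left side of the lemma is therefore at most $\mathbb EM^*$.

Integrate Doob's inequality against $dy/y$ on $[1,\infty)$ and use $x\ln(y/x)\le y/e$. Conditionally on $\tau$,

$$\mathbb EM^*-1\le\mathbb E[M_N\ln M^*]\le\mathbb E[M_N\ln M_N]+\mathbb EM^*/e .$$

Also $\mathbb E[M_N\ln M_N]=N\sum_{l\ge1}b^{2l}/(2l(2l-1))\le Nb^2\ln2$. Thus $\mathbb E[M^*\mid\tau]\le1.6+1.1Nb^2$. Finally, $\mathbb EN=\sum_c\mathbb E\|G_c\|/b$. □

**Lemma 2 (One doubling).** *Let $t_1>t_2>\cdots$ be finitely many fixed thresholds, all with $X/2<\kappa\le X$ and $\rho\le Y$. Put $Z_c=RK_c-S_c$. For $0<\lambda\le1/(5m)$,*

$$\mathbb E\max_j\prod_c(1+\lambda Z_c(t_j))\le2+60\lambda^2mY.$$

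*Proof.* A prime denotes the value at the next threshold, and $\Delta$ the increment. Direct calculation gives

$$\Delta Z_c=(R'\Delta K_c-\Delta S_c)+K_c\Delta R,\qquad\Delta R=\frac{\Delta\rho-R\Delta\kappa}{\kappa'}=\frac{\Delta\rho-R'\Delta\kappa}{\kappa}.$$

Since $0\le\Delta\rho\le\Delta\kappa$, we have $\sum|\Delta R|\le\sum\Delta\kappa/\kappa'\le\ln2$. Moreover $|R'\Delta K_c-\Delta S_c|\le\Delta K_c$ and $|Z_c(t_1)|\le K_c(t_1)$. Hence $\|Z_c\|\le1.7m$.

The second formula for $\Delta R$ gives $\sum_c\mathbb E|\Delta Z_c|\le2\Delta\rho+2R'\Delta\kappa$. Also $\sum_c\mathbb E|Z_c(t_1)|\le2\rho(t_1)$. Since $R'\le2Y/X$ and $\sum\Delta\kappa\le X/2$, we get $\sum_c\mathbb E\|Z_c\|\le4Y$.

Let $z_c=\mathbb EZ_c$ and $G_c=\lambda e^{-\lambda z_c}(Z_c-z_c)$. Then $G_c$ is centered, and

$$0\le(1+\lambda Z_c)e^{-\lambda z_c}=(1+\lambda z_c)e^{-\lambda z_c}+G_c\le1+G_c .$$

Because $\sum_cz_c=0$, it follows that $\prod_c(1+\lambda Z_c)\le\prod_c(1+G_c)$.

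Both $Z_c$ and $z_c$ lie in $[-(1-R)m,Rm]$, so $|z_c|\le m$ and $|Z_c-z_c|\le m$. The product rule for increments gives

$$\|G_c\|\le\lambda e^{\lambda m}\big(\|Z_c\|+(1+\lambda m)\|z_c\|\big).$$

Now $\|z_c\|\le\mathbb E\|Z_c\|$ and $2.2e^{1/5}<2.7$. Therefore $\|G_c\|\le5\lambda m$ and $\sum_c\mathbb E\|G_c\|\le10.8\lambda Y$. Apply Lemma 1 with $b=5\lambda m$. □

### A.2 Proof of Theorem 1

The observed counts are constant on a small interval $(t-\varepsilon,t]$, and $R$ is left-continuous. A strict violation at $t$ therefore persists at some rational threshold. It suffices to prove the bound for an arbitrary fixed finite set of thresholds.

**Step 1: comparing counts with their means.** A sum $W$ of independent $[0,m]$-valued variables satisfies, by convexity,

$$\mathbb Ee^{-W/m}\le e^{-0.63\,\mathbb EW/m},\qquad\mathbb Ee^{W/m}\le e^{1.72\,\mathbb EW/m}.$$

Put $x=\ln(16/\delta)$. Let $\mathcal E$ be the event that, for all thresholds and all $y=2^lm$ with integer $l\ge0$,

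$$\rho>y\Rightarrow S>y/2-mx,\qquad\kappa>y\Rightarrow k>y/2-mx,\qquad\kappa\le y\Rightarrow k<2y+mx .$$

By monotonicity, each implication needs checking at only one deterministic threshold for each $y$. Markov's inequality gives

$$\Pr[\mathcal E^c]\le e^{-x}\sum_{l\ge0}\big(2e^{-0.13\cdot2^l}+e^{-0.28\cdot2^l}\big)\le8e^{-x}=\delta/2 .$$

For each threshold, let $p,q$ be the least nonnegative integers with $\kappa\le X:=2^pm$ and $\rho\le Y:=2^qm$.

Suppose $\mathcal E$ holds and (3) fails at $t$. Since $g\ge x$, we have $k\ge kR>S+10mx$. The third implication gives $X>0.45k>m$, so $p\ge1$ and $\kappa>k/5$. Hence $\rho=\kappa R>(S+10mx)/5>m$, so $q\ge1$. Applying the first two implications at $Y/2$ and $X/2$, we obtain

$$X<4.4k,\qquad(S+mx)/5<Y<4(S+mx).\tag{5}$$

**Step 2: assigning the violation to a cell.** An *epoch* is the deterministic set of thresholds sharing a pair $(p,q)$ with $1\le q\le p\le P:=\lceil\log_2(n/m)\rceil$. Give it the label

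$$h=\min\{p+q-1,\ 2P-p-q+1\}\ge1 .$$

Both $p$ and $q$ are nondecreasing as the threshold falls, so $p+q$ identifies the epoch. At most two nonempty epochs share a label. At the violating threshold, (5) gives

$$h\le2p-1\le2\log_2\frac km+3.3,\qquad h\le2(P-q)+1\le2\log_2\frac n{S+m}+7.7 .$$

Thus $h\le11J$.

By (1) and (5), the ratio $5mY/(\widehat V+m^2x)$ lies between $1$ and $20(1+A)$. Choose the integer $i\ge0$ for which it lies in $[2^i,2^{i+1})$, and put $v=5mY2^{-i}$. Then

$$v/2<\widehat V+m^2x\le v.\tag{6}$$

A *cell* is an epoch together with a value of $i$. Its deterministic constants are

$$L_{i,h}=7+\ln(2^ih/\delta),\qquad\gamma=L_{i,h}+4\ln L_{i,h}.$$

They satisfy $\max\{x,14.7\}\le\gamma\le2.12L_{i,h}$. At the violation, $2^ih\le220(1+A)J$, so $L_{i,h}\le L$ and $\gamma\le g$.

**Step 3: a violation makes a product large.** Put

$$d=\sqrt{2\widehat V\gamma}+10m\gamma,\qquad r=\widehat R+d/k .$$

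Then $r<R\le1$, and in particular $k>10m\gamma$. The numbers $u_c=rK_c-S_c$ satisfy $-m\le u_c\le Z_c$ and $\sum_cu_c=d$.

Let $Q=\sum_cu_c^2$. Since $\sum_cK_c^2\le mk$, the triangle inequality gives $\sqrt Q\le\sqrt{\widehat V}+d\sqrt{m/k}$. By (1) and $k>10m\gamma$, we have $d\sqrt{2m\gamma/k}\le(1+10/\sqrt5)m\gamma\le8m\gamma$. Hence

$$\sqrt{2\gamma Q}\le d-2m\gamma .$$

Take $\lambda=2\omega\gamma/d$ with $0<\omega\le1$. Then $\lambda\le1/(5m)$ and $1-\lambda m\ge(d-2m\gamma)/d$, so $Q/(1-\lambda m)\le d^2/(2\gamma)$. For $w\ge-\lambda m$,

$$w-\ln(1+w)=\int_0^w\frac{s\,ds}{1+s}\le\frac{w^2}{2(1-\lambda m)}.$$

Therefore

$$\sum_c\ln(1+\lambda Z_c)\ge\sum_c\ln(1+\lambda u_c)\ge\lambda d-\frac{\lambda^2d^2}{4\gamma}=\gamma-\gamma(1-\omega)^2.\tag{7}$$

**Step 4: a deterministic grid.** Let $\bar d=\sqrt{2v\gamma}+10m\gamma$. By (6), $\sqrt{v/2}-m\sqrt x\le\sqrt{\widehat V}\le\sqrt v$. Since $x\le\gamma$, this gives $\bar d/\sqrt2\le d\le\bar d$.

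Attach to the cell the grid of values

$$(2\gamma/\bar d)\,e^{l/\sqrt\gamma},\qquad l=0,1,\dots,\lfloor\sqrt\gamma\ln\sqrt2\rfloor,$$

discarding any above $1/(5m)$. It has at most $0.61\sqrt\gamma$ points. Each satisfies $\lambda^2\le4\gamma/v$, so $\lambda^2mY\le0.8\gamma2^i$.

The largest grid point not exceeding $2\gamma/d$ has $\omega\ge e^{-1/\sqrt\gamma}\ge1-1/\sqrt\gamma$. By (7), its product at $t$ is at least $e^{\gamma-1}$. Lemma 2, Markov's inequality and a union over the grid bound the probability of $\mathcal E$ together with a violation in this cell by

$$0.61\sqrt\gamma\,(2+48\gamma2^i)\,e^{1-\gamma}\le80\gamma^{3/2}2^ie^{-\gamma}\le\frac{248\,e^{-7}\delta}{h\,L_{i,h}^{5/2}}.$$

**Step 5: summing.** Bounding each sum by its first term plus an integral,

$$\sum_{h\ge1}\frac1h\sum_{i\ge0}(7+\ln h+i\ln2)^{-5/2}\le1.11\sum_{h\ge1}\frac{(7+\ln h)^{-3/2}}h\le0.9 .$$

All cells together contribute at most $2\cdot248\cdot0.9\,e^{-7}\delta<\delta/2$. Adding $\Pr[\mathcal E^c]$ finishes the proof. □

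### A.3 Proof of Theorem 2

Put $z=\sqrt{2\Lambda}-4>1$, so that $N_0\ge(z+4)^4$. For $\theta\in\{0,1\}^T$, consider $T$ independent experiments. Experiment $i$ consists of $N_i\ge N_0$ i.i.d. signs of mean $\theta_iu_i$, where $u_i=z/\sqrt{N_i}$. Let $D_i$ be their sum.

**Lemma 3.** *Let $\mathcal C\subseteq\{1,\dots,T\}$ be a possibly randomized function of the signs. Suppose $\Pr_\theta[\exists i\in\mathcal C:\theta_i=1]\le\delta$ for every $\theta$. Then for some $\theta$, with probability at least $1/2$, at least $T/2$ indices have $\theta_i=0$ and $i\notin\mathcal C$.*

*Proof.* Draw the $\theta_i$ independently, equal to one with probability $1/64$. The likelihood ratio of experiment $i$ is

$$W_i=(1-u_i^2)^{N_i/2}\exp(D_i\operatorname{artanh}u_i).$$

Call $i$ *typical* if $\theta_i=0$ and $D_i\ge-2.5\sqrt{N_i}$. By Hoeffding's inequality, $i$ is atypical with probability at most $1/64+e^{-3.125}<1/16$. So with probability at least $3/4$, more than $3T/4$ indices are typical.

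Since $u_i\le1/16$ and $N_iu_i^4\le1$, a typical index has

$$\ln W_i\ge-z^2/2-1/2-2.6z\ge7.5-\Lambda .$$

Let $F$ be the event that at least $T/4$ members of $\mathcal C$ have $\ln W_i\ge7.5-\Lambda$. On $F$, the posterior probability that $\theta$ vanishes on $\mathcal C$ is

$$\prod_{i\in\mathcal C}(1+W_i/63)^{-1}\le(1+e^{7.5}\delta/252)^{-1}\le(1+7\delta)^{-1}\le1-4\delta .$$

The hypothesis forces $\Pr[F]\le1/4$. Hence, with probability at least $1/2$, more than $T/2$ typical indices lie outside $\mathcal C$. Some fixed $\theta$ achieves at least this average probability. □

**Part (i), case (a).** Take $N_i=N_0^i$. Turn each sign $\epsilon$ into an item with loss $(1+\epsilon)/2$, and rank the experiments in order. Let $k_i=N_1+\dots+N_i$. Then $\sigma_i=\sqrt{k_i}/2$ and

$$k_i(\bar R_{k_i}-\tfrac12)=\frac z2\sum_{l\le i}\theta_l\sqrt{N_l}.$$

Set $\mathcal C=\{i:k_i(U'_{k_i}-\frac12)<z\sqrt{N_i}/2\}$. A member with $\theta_i=1$ is a violation, so Lemma 3 applies. If $\theta_i=0$ and $i\notin\mathcal C$, summing the geometric series gives

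$$k_i(U'_{k_i}-\bar R_{k_i})\ge\frac{z\sqrt{N_i}}2\Big(1-\frac1{\sqrt{N_0}-1}\Big)\ge(z-1)\sigma_i .$$

The last step uses $N_i\ge k_i(1-1/N_0)$ and $\sqrt{N_0}\ge(z+4)^2$.

**Part (i), case (b).** Arrange the experiments in rounds $j=0,\dots,M-1$, each with $H$ experiments of size $N_i=2^jN_0$. Turn each sign $\epsilon$ into a block. Its first $m/2$ items have loss $(1+\epsilon)/2$, and its other items have loss $(1-\epsilon)/2$.

Rank the experiments in order. Within an experiment, rank all first halves before all second halves, and place $k_i$ between the two. Every completed block has total loss $m/2$. So at $k_i$,

$$S=\frac{k_i}2+\frac m4D_i,\qquad\sigma_i=\frac{m\sqrt{N_i}}4,\qquad k_i(\bar R_{k_i}-\tfrac12)=\theta_iz\sigma_i .$$

Apply Lemma 3 to $\mathcal C=\{i:k_i(U'_{k_i}-\frac12)<z\sigma_i\}$. This gives (i), even with $z$ in place of $z-1$.

In this construction $mN_i/2\le k_i\le2mHN_i$, and $k_i\ge mHN_i/2$ after the first round. These give the bounds on $mk_i/\sigma_i^2$ stated in Section 3.2.

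**Part (ii).** Fix a checkpoint and drop its index. In both cases, Hoeffding's inequality gives $|S-k\bar R_k|\le3\sigma$ with probability at least $1-2e^{-4.5}>0.97$. Work on this event.

In case (a), $\widehat R\in[0.4,0.6]$. Hence $\widehat V\le\sigma^2$ and $A\le2.5$. Also $J=O(T\ln N_0)$.

In case (b), $\sum_c(S_c-K_c/2)^2=\sigma^2$ exactly. Therefore

$$\big|\sqrt{\widehat V}-\sigma\big|\le|S-k/2|\sqrt{m/k}\le(z+3)\sigma\sqrt{2/N_0}\le\sigma/\sqrt\Lambda .$$

It follows that $\widehat V\ge\sigma^2/2$ and $A\le64H$. Also $J=O(M+\Lambda)$.

In both cases $(1+A)J=O(T\Lambda)$, so $g\le\Lambda+O(\ln\Lambda)$. Since $\sigma\ge m\Lambda/2$, we have $10mg=O(\sigma)$. Thus

$$k(U_k-\bar R_k)\le3\sigma+(1+\Lambda^{-1/2})\sigma\sqrt{2g}+10mg\le(\sqrt{2\Lambda}+C)\sigma .\qquad\square$$

### A.4 Proof of Theorem 3

Condition on the covariates and tie-breakers, and let $I_1,\dots,I_\chi$ be the classes. For each class $q$,

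$$M^q_k=\sum_j\frac{\delta_j}\delta\prod_{i\le k,\ i\in I_q}\frac{1-\beta_j\ell_i}{1-\beta_j\eta_i}$$

is a nonnegative martingale in that class's own filtration, starting at one. By Ville's inequality, $\xi_q=\ln\max_kM^q_k$ satisfies $\Pr[\xi_q\ge y]\le e^{-y}$.

The AM–GM inequality gives $\prod_{i\le k}(1-\beta_j\eta_i)\le(1-\beta_j\bar R_k)^k$. Hölder's inequality over $j$ then gives

$$E_k(\bar R_k)\le\delta\prod_q(M_k^q)^{1/\chi}\le\delta e^{\bar\xi},\qquad\bar\xi=\frac1\chi\sum_q\xi_q .$$

A violation implies $E_k(\bar R_k)\ge c_\chi$. For $\chi=1$ this happens with probability at most $\delta$. For $\chi>1$, put $y=\ln(1/\delta)$ and use convexity:

$$\Pr[\bar\xi\ge y+1]\le\mathbb E(\bar\xi-y)^+\le\frac1\chi\sum_q\mathbb E(\xi_q-y)^+\le\delta .$$

For the comparison, note that $E_k(0)<c_\chi$, so the supremum defining $U_k^\chi$ is over a nonempty set. We have $1-\beta_j\ell\ge e^{-\lambda_j\ell}$ on $[0,1]$, and $1-\beta_jr\le e^{-\beta_jr}$. So $E_k(r)<c_\chi$ implies $\delta_j\exp\{k(\beta_jr-\lambda_j\widehat R_k)/\chi\}<c_\chi$ for every $j$. Hence

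$$U_k^\chi\le\frac{\lambda_j}{\beta_j}\Big(\widehat R_k+\frac{\chi\ln(c_\chi/\delta_j)}{\lambda_jk}\Big).$$

Finally, $\beta_j>\lambda_j-\lambda_j^2/2>\lambda_j(1-a(\lambda_j))$. The minimum in the theorem is attained because its terms tend to infinity with $j$, so the inequality is strict. □
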